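\documentclass{article}
\usepackage{amsfonts,amssymb,mathrsfs,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\fb}{\mathrm{fb}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Instantaneous Feedback for Controlled Flows:\\ Small-Gain Network Rules and a Local Time Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
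In a controlled flow the $SLH$-coefficients depend on the record of a continuous measurement. Gough has proposed that networks of such systems reduce, in the limit of zero delay, by the same algebraic rules as networks with constant coefficients. We prove this for bounded coefficients adapted to the external fields, and for all ratios of the delays, under a uniform small-gain condition on the loops. We then determine the limit when the controller steers the network through ill-posed points. Here we assume a finite-level system, vacuum inputs, and a scalar scattering matrix that is an analytic periodic function of a signal obtained by homodyning a separate probe. The loops must satisfy a leakage condition, and the reduction formula may have only simple poles. The conditional state converges, but its equation contains a Lindblad term that the rules miss. This term is driven by the local time of the signal at the ill-posed points, and we compute it explicitly. It can depend on the ratios of the vanishing delays, even when the rules return constant coefficients. In this class, therefore, no rule based only on the coefficients and the connections can give the zero-delay limit.
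\end{abstract}

\section{Introduction}

A block diagram is useful because the lengths of its wires can be forgotten. In quantum optics this principle is expressed by the rules of Gough and James \cite{GJ}, which replace a network of open systems, joined by short optical lines, with a single Markov model. The rules require the network to be \emph{well posed}: $1-D$ must be invertible, where $D$ is the internal block of the scattering matrix. For a fixed network this can be checked once and for all. If the optical elements are adjusted by measurement feedback, the diagram moves with a noisy signal and may pass through ill-posed configurations.

Dynamics depending on a measurement record were formalized as controlled flows by Bouten and van Handel \cite{BvH}. Gough \cite{G} developed their input-output theory. He argued, explicitly without proof, that the network rules should keep their form for controlled coefficients \cite[Section 6]{G}. Even for constant coefficients, the derivation in \cite{GJ} is conditional on a self-adjointness conjecture. Bouten and Gough \cite{BG} have since defined the delayed dynamics without that conjecture. Bouten has used their definition to prove the zero-delay limit for a cascade \cite{B1}, and a continuity theorem at fixed delays \cite{B2}. These results concern uncontrolled components. The pole of the reduced Hamiltonian at an ill-posed point is exhibited, for a fixed closed loop, in \cite{GGP}.

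We prove two theorems. Theorem \ref{thm:rules} establishes Gough's proposal for bounded coefficients under a uniform small-gain condition. The scattering may be operator-valued and the dependence on the record need only be measurable.

Theorem \ref{thm:main} is the main result. It concerns finite-level systems whose passive optics are swept through simple ill-posed points by the homodyne signal of a separate probe; Definition \ref{def:swept} gives the precise hypotheses. The signal spends zero time at these points, so the rules give an answer at almost every instant. That answer is in general wrong. The true limit contains the additional dissipation
\[
\sum_\alpha \frac{2\pi}{|\lambda_\alpha|}\Big(J_\alpha\rho J_\alpha^*-\tfrac12\{J_\alpha^*J_\alpha,\rho\}\Big)\,d\ell^{w_\alpha}_t .
\]
Here $\alpha$ labels the loop modes that become resonant, $w_\alpha$ is the signal value at which this happens, $\lambda_\alpha$ is the slope of the phase of the mode, $J_\alpha$ is its coupling to the system, and $\ell$ is the local time of the signal.

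The proof uses the corrector method of Papanicolaou, Stroock and Varadhan \cite{PSV}. The corrector is built from an Airy-type integral familiar from resonance broadening in plasmas \cite{Du}. The main estimate, Proposition \ref{prop:number}, shows that the loops forget the photons deposited in them. The principal values that occur are those of Brownian local time \cite{BY}.

Section \ref{sec:net} constructs the delayed dynamics and proves the rules. Section \ref{sec:quad} treats ill-posed points. In Section \ref{sec:ex} we give an interferometer whose zero-delay limit remembers the ratio of its two line lengths.

\subsection{Evolutions with Adapted Coefficients}

We use the Hudson--Parthasarathy calculus \cite{HP,P} with a separable initial space $\mathfrak h$ and finitely many channels. Exponential vectors are written $e(f)$, with $f$ bounded and square integrable. The coefficients $(S_t,L_t,H_t)$ are adapted, strongly measurable and uniformly bounded, with $S_t$ unitary and $H_t$ self-adjoint. Setting $K=-\frac12L^*L-iH$, the evolution from time $a$ obeys
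\begin{equation}
dU=\Big\{K\,dt+\sum_jL_j\,dB_j^*-\sum_{j,k}L_j^*S_{jk}\,dB_k+\sum_{j,k}(S_{jk}-\delta_{jk})\,d\Lambda_{jk}\Big\}U .
\label{eq:qsde}
\end{equation}
Say that a vector is \emph{$f$-driven from $a$} if it has the tensor factor $e(f1_{[a,\infty)})$. For such a vector $\Phi$, the equation for $\Phi_t=U(t,a)\Phi$ reads
\begin{equation}
\Phi_t=\Phi+\int_a^t(K-L^*Sf)\Phi_r\,dr+\int_a^tdB^*(r)\,\big(L+(S-1)f\big)\Phi_r .
\label{eq:vec}
\end{equation}
If $x_r,y_r$ are $f$-driven from $r$, the basic estimate of the calculus on bounded time intervals is
\begin{equation}
\Big\|\int_a^tx_r\,dr+\int_a^tdB^*(r)\,y_r\Big\|^2\le C_f\int_a^t\big(\|x_r\|^2+\|y_r\|^2\big)\,dr .
\label{eq:est}
\end{equation}
Picard iteration therefore gives a unique solution of (\ref{eq:vec}). The quantum It\={o} rule shows that $U(t,a)$ is isometric, and uniqueness gives $U(t,a)=U(t,r)U(r,a)$. We shall not need surjectivity.

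\subsection{The Reduction Rule}

Divide the channels into external ones, $\ee$, and internal ones, $\ii$. We label them so that internal output $j$ is connected to internal input $j$. Write $D=S_{\ii\ii}$ and $R=(1-D)^{-1}$, and let $S_{\bullet\ii}$ be the internal block column of $S$. The reduction rule is
\begin{equation}
S^\fb=S_{\ee\ee}+S_{\ee\ii}RS_{\ii\ee},\quad
L^\fb=L_\ee+S_{\ee\ii}RL_\ii,\quad
H^\fb=H+\im\big(L^*S_{\bullet\ii}RL_\ii\big).
\label{eq:rule}
\end{equation}
From \cite{GJ} we take only the following algebra. The triple (\ref{eq:rule}) is again an $SLH$-triple, and for $y=R(L_\ii\phi+S_{\ii\ee}x)$,
\begin{equation}
K\phi-L^*S\binom xy=K^\fb\phi-L^{\fb*}S^\fb x,\qquad
L\phi+S\binom xy=\binom{L^\fb\phi+S^\fb x}{y}.
\label{eq:alg}
\end{equation}

\section{Controlled Networks with Delays}
\label{sec:net}

Let $\mathfrak F$ be the Fock space of the external channels. We take the coefficients to be adapted processes on $\mathfrak h\otimes\mathfrak F$. This covers all bounded controlled coefficients, in the input picture of \cite{G}, for quadrature or photon-counting measurements of external outputs.

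Line $j\in\ii$ has delay $\eps_j=\eps\tau_j$, where the $\tau_j>0$ are fixed. We put $\tau=\operatorname{diag}(\tau_j)$. The line is modelled by a circle whose point $t \bmod \eps_j$ is at the port at time $t$. The lines thus have the Fock space
\[
\mathfrak L=\bigotimes_{j\in\ii}\Gamma\big(L^2(\mathbb R/\eps_j\mathbb Z)\big),
\]
with vacuum $\Omega$ and number operator $N$.

\begin{definition}
A step is a time interval $[a,b]$ of length at most $\min_j\eps_j$. It embeds as an arc in each circle. On a step, $U(t,a)$ is the solution of (\ref{eq:qsde}) on $\mathfrak h\otimes\mathfrak F\otimes\mathfrak L$, with these arcs as the internal noise. The network evolution $U(t,s)$ is the product of these isometries over a partition of $[s,t]$ into steps.
\end{definition}

The product does not depend on the partition. The idea of rerouting the fields between open-loop steps is that of the braid map construction \cite{BG}.

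Let $b_j(r)$ be the pointwise annihilator at $r\bmod\eps_j$. The map $\Phi\mapsto b(\cdot)\Phi$ is closed on $\operatorname{dom}N^{1/2}$, and
\[
\sum_j\int_0^{\eps_j}\|b_j(r)\Phi\|^2\,dr=\|N^{1/2}\Phi\|^2 .
\]
From now on ``$f$-driven'' refers to the external channels.

\begin{lemma}
\label{lem:flux}
Let $\Psi_t=U(t,0)\,\psi\otimes e(f)\otimes\Omega$. Then $\Psi_t\in\operatorname{dom}N^{1/2}$. There are locally square integrable columns of vectors $\beta_t$ (arriving) and $\gamma_t$ (departing), which vanish for $t<0$ and are $f$-driven from $t$, such that almost everywhere
\begin{align}
\gamma_t&=\big(L_\ii+S_{\ii\ee}f(t)\big)\Psi_t+D\beta_t, \label{eq:F1}\\
\beta_{j,t}&=U(t,t-\eps_j)\,\gamma_{j,t-\eps_j}, \label{eq:F2}\\
b_j(r)\Psi_t&=U(t,r)\,\gamma_{j,r}\qquad(t-\eps_j<r<t). \label{eq:F3}
\end{align}
The last identity holds for every $t$ and almost every $r$.
\end{lemma}

\begin{proof}
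Suppose this is known up to the start $a$ of a step. On the step put $\beta_{j,t}=U(t,a)b_j(t)\Psi_a$, and define $\gamma$ by (\ref{eq:F1}). Then (\ref{eq:F2}) follows from (\ref{eq:F3}) at time $a$. For $r<a$, (\ref{eq:F3}) persists because $U(t,a)$ does not act on that part of the line.

Call a vector \emph{elementary} if it is a finite sum of vectors $\Phi\otimes e(g)$, where $e(g)$ lives on the arcs of the step and $\Phi\in\operatorname{dom}N^{1/2}$ is $f$-driven from $a$. Elementary vectors approximate $\Psi_a$ in the graph norm of $N^{1/2}$. The map $\Psi_a\mapsto\gamma$ is bounded from that norm to $L^2(dt)$, and $b(\cdot)$ is closed. So it suffices to prove (\ref{eq:F3}) for $a<r<t$ when $\Psi_a=\Phi\otimes e(g)$. In that case $\beta_t=g(t)\Psi_t$.

Apply $b_j(r)$ to the Picard series of (\ref{eq:vec}). It commutes with the coefficients, which do not act on $\mathfrak L$. It passes through the integrals leaving one extra term, the $j$th creation integrand at time $r$. The resulting series converges by (\ref{eq:est}). Hence $t\mapsto b_j(r)\Psi_t$ equals $g_j(r)\Psi_t$ for $t<r$, jumps at $t=r$ to
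\[
g_j(r)\Psi_r+\Big(L+(S-1)\tbinom{f(r)}{g(r)}\Big)_j\Psi_r=\gamma_{j,r},
\]
and solves (\ref{eq:vec}) afterwards. Uniqueness gives (\ref{eq:F3}).
\end{proof}

\subsection{The Network Rules under a Small-Gain Condition}

\begin{theorem}
\label{thm:rules}
Suppose that there are a constant positive definite diagonal matrix $\Delta$ and a number $\vartheta<1$ with $\|\Delta D_t\Delta^{-1}\|\le\vartheta$ for all $t$. Let $U^\fb_t$ be the evolution with the adapted coefficients (\ref{eq:rule}). Then for all $\Phi\in\mathfrak h\otimes\mathfrak F$ and $T<\infty$,
\[
\lim_{\eps\to0}\ \sup_{t\le T}\big\|U(t,0)(\Phi\otimes\Omega)-(U^\fb_t\Phi)\otimes\Omega\big\|=0 .
\]
\end{theorem}

\begin{proof}
By isometry we may take $\Phi=\psi\otimes e(f)$. Put $\psi_t=(U^\fb_t\Phi)\otimes\Omega$ and $\zeta_t=R(L_\ii+S_{\ii\ee}f)\psi_t$, with $\zeta_t=0$ for $t<0$. Apart from the factor $\Omega$, this bounded function does not depend on $\eps$. Continuity of translation in $L^2$ gives
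\[
\omega:=\eps+\sum_j\int_0^T\|\zeta_t-\zeta_{t-\eps_j}\|^2\,dt\longrightarrow0 .
\]
By (\ref{eq:F1}) and (\ref{eq:F2}), with $r=t-\eps_j$,
\begin{align*}
\gamma-\zeta&=(L_\ii+S_{\ii\ee}f)(\Psi-\psi)+D(\beta-\zeta),\\
(\beta-\zeta)_{j,t}&=U(t,r)(\gamma-\zeta)_{j,r}+\big(U(t,r)-1\big)\zeta_{j,r}+(\zeta_{j,r}-\zeta_{j,t}).
\end{align*}
The vector $\zeta_{j,r}$ is $f$-driven and has empty lines. By (\ref{eq:est}), the evolution over any step within $[r,t]$ moves it by $O(\eps^{1/2})$. A bounded number of steps cover $[r,t]$, so telescoping gives $(U(t,r)-1)\zeta_{j,r}=O(\eps^{1/2})$. Writing $|\cdot|_t$ for the norm of $L^2(0,t)$, we obtain
\[
|\Delta(\beta-\zeta)|_t\le\vartheta\,|\Delta(\beta-\zeta)|_t+C|\Psi-\psi|_t+C\omega^{1/2}.
\]
Consequently
\begin{equation}
|\beta-\zeta|_t^2+|\gamma-\zeta|_t^2\le C|\Psi-\psi|_t^2+C\omega .
\label{eq:gain}
\end{equation}

Let $\Pi$ be the projection onto empty lines. It annihilates the internal creation integrals in (\ref{eq:vec}), so
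\[
d\,\Pi\Psi=\Big(K\Pi\Psi-L^*S\tbinom{f\Pi\Psi}{\Pi\beta}\Big)dt
+dB_\ee^*\Big(\big(L_\ee+(S_{\ee\ee}-1)f\big)\Pi\Psi+S_{\ee\ii}\Pi\beta\Big).
\]
This holds on each step for elementary vectors, and then in general by (\ref{eq:est}). By (\ref{eq:alg}), the pair $(\psi,\zeta)$ satisfies the same equation as $(\Pi\Psi,\Pi\beta)$. Hence
\[
\|\Pi\Psi_t-\psi_t\|^2\le C|\Psi-\psi|_t^2+C|\beta-\zeta|_t^2 .
\]
Also, by (\ref{eq:F3}),
\[
\|(1-\Pi)\Psi_t\|^2\le\|N^{1/2}\Psi_t\|^2\le2|\gamma-\zeta|_t^2+C\eps .
\]
Add these two bounds and use (\ref{eq:gain}). Gronwall's inequality gives $\sup_{t\le T}\|\Psi_t-\psi_t\|^2\le C\omega$.
\end{proof}

For a feedforward network $D$ is strictly triangular, and a geometric choice of $\Delta$ works. This proves the controlled series product of \cite{G} for bounded coefficients. For the loop of \cite{G}, made of a component $A$ and a beam splitter with reflection amplitude $r_t$, we have $D=\big(\begin{smallmatrix}0&S^A\\ r&0\end{smallmatrix}\big)$. If $\|r_t\|\le r_0$ with $0<r_0<1$, we may take $\Delta=\operatorname{diag}(\sqrt{r_0},1)$.

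\section{Quadrature Feedback through Ill-Posed Points}
\label{sec:quad}

We now single out one external channel, the \emph{probe}, with quadrature $Z=B_0+B_0^*$. Its Fock space is identified with $L^2$ of Wiener space. Then $Z$ is the coordinate process, and $\E$ denotes Wiener expectation. In this section $S$, $L$ and $\ee$ refer to the remaining channels, and $\T=\mathbb R/2\pi\mathbb Z$.

\begin{definition}
\label{def:swept}
A swept network has $\dim\mathfrak h<\infty$, vacuum inputs, initially empty lines, and coefficients
\[
\Big(1\oplus S(W_t),\ \binom{M_t}{L},\ H_t\Big),\qquad W_t=w_0+Z_t+\int_0^tu_r\,dr \pmod{2\pi}.
\]
Here $u_t\in\mathbb R$ and $M_t,H_t=H_t^*\in\mathscr B(\mathfrak h)$ are bounded predictable functionals of $Z$. The column $L$ consists of fixed operators on $\mathfrak h$, and $S(w)$ is a unitary matrix of complex numbers, real analytic on $\T$. We require:
\begin{itemize}
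\item[(a)] Leakage: there is a real analytic positive definite matrix $Q(w)$ on $\T$, commuting with $\tau$, such that $E=Q-D^*QD\ge0$ everywhere and $E(w)$ is invertible for at least one $w$.
\item[(b)] The poles of $R(w)=(1-D(w))^{-1}$ on $\T$ are simple.
\end{itemize}
\end{definition}

Condition (a) holds with $Q=1$ if $\|D(w)\|<1$ for a single $w$. For equal delays it suffices that $D(w)$ have spectral radius below one for a single $w$: take $Q=\sum_{l<p}D^{*l}D^l$ with $p$ large. Wherever $E$ is invertible, so is $1-D$. The set $\Sigma$ of ill-posed points is therefore finite.

\begin{lemma}
\label{lem:res}
For $w_*\in\Sigma$, the space $\ker(1-D(w_*))$ has a basis $(v_\alpha)$ with
\begin{equation}
v_\alpha^*\tau v_{\alpha'}=\delta_{\alpha\alpha'},\qquad
v_\alpha^*D'(w_*)v_{\alpha'}=i\lambda_\alpha\delta_{\alpha\alpha'},\qquad\lambda_\alpha\in\mathbb R\setminus\{0\}.
\label{eq:modes}
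\end{equation}
Moreover $v_\alpha^*D(w_*)=v_\alpha^*$ and $S_{\bullet\ii}(w_*)v_\alpha=\binom0{v_\alpha}$. The residue of $R$ at $w_*$ is $\sum_\alpha i\lambda_\alpha^{-1}v_\alpha v_\alpha^*$.
\end{lemma}

\begin{proof}
A fixed vector $v$ of the contraction $D(w_*)$ is also fixed by its adjoint, and unitarity gives $S_{\ee\ii}(w_*)v=0$. The function $\re v^*D(w)v$ is maximal at $w_*$, so the form $-iv^*D'(w_*)v$ is Hermitian on the kernel. Diagonalize it relative to $v^*\tau v$.

Let $R_{-1}$ be the residue. The leading terms of $(1-D)R=R(1-D)=1$ show that $R_{-1}$ is a linear combination of the $v_\alpha v_{\alpha'}^*$. The next term gives $-v_\alpha^*D'(w_*)R_{-1}=v_\alpha^*$. This forces $\lambda_\alpha\ne0$ and determines $R_{-1}$.
\end{proof}

\begin{notation}
The index $\alpha$ runs over these modes at all points of $\Sigma$. We write $w_\alpha$ for the point in question, and $J_\alpha=v_\alpha^*L_\ii\in\mathscr B(\mathfrak h)$. Put $\mathscr D[J]\rho=J\rho J^*-\frac12\{J^*J,\rho\}$. For $w\notin\Sigma$ the rule (\ref{eq:rule}) gives the generator
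\[
\mathscr K_t(w)\rho=-i[H_t^\fb(w),\rho]+\mathscr D[M_t]\rho+\sum_{k\in\ee}\mathscr D[L_k^\fb(w)]\rho .
\]
The local time is defined by $\int_0^tg(W_r)\,dr=\int_\T g(w)\,\ell_t^w\,dw$.
\end{notation}

On $[0,T]$ the local time is almost surely jointly continuous, and H\"older continuous in $w$ uniformly in $t$. This is standard for Brownian motion \cite[Ch.~VI]{RY} and transfers to $W$ by Girsanov's theorem.

Let $(\cdot,\cdot)$ denote the inner product over all factors except the probe, so that its value is a random variable. Start the system in a unit vector $\psi$, and define $\rho^\eps_t$ by
\[
\tr(\rho_t^\eps X)=(\Psi_t,X\Psi_t),\qquad X\in\mathscr B(\mathfrak h).
\]
This is the unnormalized conditional state. Its trace $z_t$ is the density of the law of the measured record with respect to Wiener measure.

The limit will be the solution of
\begin{equation}
\begin{split}
d\rho_t={}&\mathrm{p.v.}\ \mathscr K_t(W_t)\rho_t\,dt+(M_t\rho_t+\rho_tM_t^*)\,dZ_t\\
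&+\sum_\alpha\frac{2\pi}{|\lambda_\alpha|}\,\mathscr D[J_\alpha]\rho_t\,d\ell_t^{w_\alpha},\qquad\rho_0=|\psi\rangle\langle\psi| .
\end{split}
\label{eq:main}
\end{equation}
The principal value has the following meaning. Replace $\mathscr K_t(w)$ by zero within distance $\delta$ of $\Sigma$, solve the resulting linear equation, and let $\delta\to0$.

\begin{theorem}
\label{thm:main}
For every swept network, the limit defining the solution $\rho$ of (\ref{eq:main}) exists, uniformly on compact time intervals in probability. For every $T<\infty$,
\[
\lim_{\eps\to0}\ \sup_{t\le T}\ \E\,\|\rho^\eps_t-\rho_t\|_1=0 .
\]
In particular, the law of the record on $[0,T]$ converges in total variation.
\end{theorem}

The size of the new term can be guessed as follows. At distance $y$ from $w_\alpha$, the lines support an almost closed mode with detuning $\lambda_\alpha y/\eps$ and coupling $\eps^{-1/2}J_\alpha$. The golden rule rate $2\pi\eps^{-1}\delta(\lambda_\alpha y/\eps)$ does not depend on $\eps$. A single mode is not a reservoir, however, and a proof has to control the photons that it stores.

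The proof takes up the rest of the section. Throughout, $t\le T$, $\eps$ is small, the positive constants $c,C$ do not depend on $\eps$, and $\kappa=\log(1/\eps)$. Primes denote derivatives in $w$. Functions of $w$ in stochastic equations are evaluated at $W_t$.

\subsection{The Conditional Heisenberg Equations}

Let $\mathscr L_t$ be the open-loop Heisenberg Lindbladian, with couplings $M_t,L$ and Hamiltonian $H_t$. For a smooth function $X:\T\to\mathscr B(\mathfrak h)$, put
\begin{align*}
\mathscr GX&=\tfrac12X''+uX'+M^*X'+X'M+\mathscr LX, &\mathscr JX&=X'+M^*X+XM,\\
\mathscr NX&=[L^*,X]S_{\bullet\ii}, &\mathscr MX&=S_{\bullet\ii}^*[X,L].
\end{align*}
We measure the field in the lines by
\[
n_t=(N^{1/2}\Psi_t,N^{1/2}\Psi_t),\qquad\nu_t=n_t+\eps(\beta_t,\beta_t).
\]
Let $x\in[0,\eps_j]$ be the time that a photon in line $j$ has still to travel. Consider smooth kernels $A_j(x,w)\in\mathscr B(\mathfrak h)$ and $F_{jk}(x,w)\in\mathbb C$, with $F_{jk}=0$ unless $\tau_j=\tau_k$. Set
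\begin{align*}
\mathbf b[A]&=\sum_j\int_0^{\eps_j}A_j(x,W_t)\,b_j(t+x)\,dx,\\
\mathbf n[F]&=\sum_{j,k}\int_0^{\eps_j}\big(b_j(t+x)\Psi_t,\,F_{jk}(x,W_t)\,b_k(t+x)\Psi_t\big)\,dx .
\end{align*}
The same formula defines $\mathbf n$ for operator-valued kernels. The superscripts ``in'' and ``out'' denote evaluation at $x=0$ and $x=\eps_j$. Writing $\|A\|$ for the supremum over $j$ and $x$, the usual Fock space bounds give
\begin{equation}
(\mathbf b[A]\Psi,\mathbf b[A]\Psi)\le C\eps\|A\|^2n,\qquad
(\mathbf b[A]^*\Psi,\mathbf b[A]^*\Psi)\le C\eps\|A\|^2(z+n).
\label{eq:fock}
\end{equation}

\begin{lemma}
\label{lem:heis}
With the super-operators acting entrywise,
\begin{align}
d(\Psi,X\Psi)={}&\big\{(\Psi,\mathscr GX\,\Psi)+(\Psi,\mathscr NX\,\beta)+(\beta,\mathscr MX\,\Psi)\big\}dt\nonumber\\
&+(\Psi,\mathscr JX\,\Psi)\,dZ,\label{eq:E1}\\
d(\Psi,\mathbf b[A]\Psi)={}&\big\{(\Psi,A^\out\gamma-A^\inn\beta)+(\Psi,\mathbf b[(\mathscr G-\partial_x)A]\Psi)+\varrho\big\}dt\nonumber\\
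&+(\Psi,\mathbf b[\mathscr JA]\Psi)\,dZ,\label{eq:E2}\\
\tfrac d{dt}\E\,\mathbf n[F]={}&\E\big\{(\gamma,F^\out\gamma)-(\beta,F^\inn\beta)+\mathbf n[(\mathscr G-\partial_x)F]\big\},\label{eq:E3}
\end{align}
all in integrated form, where $|\varrho|\le C\|A\|\sqrt{(z+\nu)\nu}$.
\end{lemma}

\begin{proof}
Work on a step, first with elementary initial vectors. The probe is in the vacuum, so its creation integral in (\ref{eq:vec}) is the It\={o} integral of $M\Psi$ against $dZ$. Apply the classical It\={o} rule in $Z$ and the quantum It\={o} rule in the other channels. This gives (\ref{eq:E1}), and also its polarized form for two different solutions. The term quadratic in $\beta$ has coefficient $(S^*XS-X)_{\ii\ii}$, which vanishes because $S$ is scalar.

By Lemma \ref{lem:flux}, the vector $b_j(r)\Psi_t$ is itself a solution for $r-\eps_j<t<r$. It starts at $\gamma_{j,r-\eps_j}$ and ends at $\beta_{j,r}$. Apply the polarized formula to the pair $\Psi_t$, $b_j(r)\Psi_t$, with $X=A_j(r-t,\cdot)$. Then integrate over $r$ and sum over $j$. The end points of the flight give the ``out'' and ``in'' terms, and we obtain (\ref{eq:E2}) with
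\[
\varrho=\sum_k\Big\{(\mathbf b[\mathscr N_kA]^*\Psi,\beta_k)+(\beta_k,\mathbf b[\mathscr M_kA]\Psi)\Big\}.
\]
The bound on $\varrho$ follows from (\ref{eq:fock}). The same argument for the pair $b_j(r)\Psi_t$, $b_k(r)\Psi_t$, in expectation, gives (\ref{eq:E3}), since $\mathscr N$ and $\mathscr M$ vanish on scalars.

Now approximate the initial vector of the step in the graph norm of $N^{1/2}$. By the proof of Lemma \ref{lem:flux}, $\Psi_t$ converges in this norm uniformly on the step, and $\beta,\gamma$ converge in $L^2(dt)$. So all terms other than the stochastic integrals converge in mean. For any solution $\Phi_t$, the process $(\Phi_t,\Phi_t)$ is a nonnegative local martingale, so its supremum is controlled in probability by its initial mean. Together with (\ref{eq:fock}), this shows that the stochastic integrands converge in $L^2(dt)$ in probability. The stochastic integrals therefore converge as well.
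\end{proof}

Taking $X=1$ gives $dz=(\Psi,(M+M^*)\Psi)\,dZ$. Hence $\E z_t=1$ and
\begin{equation}
\E\sup_{t\le T}z_t^2\le C .
\label{eq:z}
\end{equation}

\subsection{Smoothing the Poles}

Let $\Sigma_1\supset\Sigma$ be the finite zero set of $\det E$; if it is empty, adjoin any point. Let $d(w)$ be the distance to $\Sigma_1$. Since $\det E$ is analytic and $E$ is bounded, there is an integer $q\ge0$ with
\begin{equation}
E(w)\ge c\,d(w)^q .
\label{eq:leak}
\end{equation}
We shall use the weight
\[
m(w)=\sum_{w_*\in\Sigma_1}\Big(\sin^2\tfrac{w-w_*}2+\eps^{2/3}\Big)^{-1/2}\asymp\frac1{d(w)+\eps^{1/3}} .
\]
It satisfies $c\le m\le C\eps^{-1/3}$, $|m^{(l)}|\le C_lm^{l+1}$ and $\int_\T m\le C\kappa$. Let $\bar m$ be its mean. There is a scalar function $X$ on $\T$ with $X''=m-\bar m$ and $|X|+|X'|\le C\kappa$. Substituting it in (\ref{eq:E1}) gives
\begin{equation}
\E\int_0^Tm\,z\,dt\le C\kappa .
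\label{eq:occ}
\end{equation}

For each mode define
\[
k_\alpha(y)=\int_0^\infty\exp\big(i\lambda_\alpha ys-\eps\lambda_\alpha^2s^3/6\big)\,ds .
\]
Rescaling $s$ by $\eps^{-1/3}$ and integrating by parts gives
\begin{equation}
-i\lambda_\alpha y\,k_\alpha=1+\tfrac\eps2k_\alpha'',\qquad
|k_\alpha^{(l)}(y)|\le C_l(|y|+\eps^{1/3})^{-l-1}.
\label{eq:airy}
\end{equation}
It follows that
\begin{equation}
k_\alpha(y)=\frac i{\lambda_\alpha}p_\eps(y)+\mu_\alpha^\eps(y),\quad
p_\eps(y)=\frac y{y^2+\eps^{2/3}},\quad
\mu_\alpha^\eps(y)=\eps^{-1/3}\mu_\alpha(\eps^{-1/3}y),
\label{eq:split}
\end{equation}
where $\mu_\alpha$ does not depend on $\eps$ and is $O((1+|y|)^{-3})$. Its imaginary part is odd. Its real part is $\frac12\int_{\mathbb R}\exp(i\lambda_\alpha ys-\lambda_\alpha^2|s|^3/6)\,ds$. Fourier inversion therefore gives
\begin{equation}
\int_{\mathbb R}\mu_\alpha(y)\,dy=\frac\pi{|\lambda_\alpha|}.
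\label{eq:mass}
\end{equation}
Put $y_\alpha=w-w_\alpha$. Fix an even smooth cut-off $\chi$, equal to one near zero, whose translates to distinct points of $\Sigma$ have disjoint supports.

\begin{lemma}
\label{lem:R}
There are smooth matrix functions $R_\eps$ on $\T$, converging to $R$ off $\Sigma$, such that $\|R_\eps^{(l)}\|\le C_lm^{l+1}$ and
\begin{equation}
R_\eps-\big(R_\eps+\tfrac\eps2R_\eps''\tau\big)D=1+O(\eps m^2).
\label{eq:cell}
\end{equation}
Moreover $S_{\bullet\ii}R_\eps-\sum_\alpha(\chi k_\alpha)(y_\alpha)\binom0{v_\alpha v_\alpha^*}$ is bounded uniformly in $w$ and $\eps$.
\end{lemma}

\begin{proof}
Set $P_\alpha=v_\alpha v_\alpha^*\tau D(w_\alpha)$ and
\[
R_\eps=R+\frac\eps2\sum_\alpha(\chi k_\alpha'')(y_\alpha)\,P_\alpha R .
\]
Outside any fixed neighbourhood of $\Sigma$ we have $R_\eps=R+O(\eps)$ with all derivatives, and the claims are clear. Near $w_*\in\Sigma$, put $y=w-w_*$ and sum over the modes at $w_*$. By (\ref{eq:airy}),
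\[
R_\eps=\Big(1-\sum_\alpha P_\alpha\Big)R+\sum_\alpha k_\alpha G_\alpha,\qquad G_\alpha=-i\lambda_\alpha y\,P_\alpha R .
\]
Lemma \ref{lem:res} gives $P_\alpha R_{-1}=i\lambda_\alpha^{-1}v_\alpha v_\alpha^*$. So the first term and the $G_\alpha$ are analytic at $w_*$, with $G_\alpha(w_*)=v_\alpha v_\alpha^*$. This proves the derivative bounds. Since $yk_\alpha$ is bounded, it also proves the last assertion.

Finally, $G_\alpha\tau D=P_\alpha+O(y)$ and $|y|m\le C$. Hence
\[
R_\eps(1-D)=1+\frac\eps2\sum_\alpha k_\alpha''P_\alpha,\qquad
\frac\eps2R_\eps''\tau D=\frac\eps2\sum_\alpha k_\alpha''P_\alpha+O(\eps m^2).
\]
Subtraction gives (\ref{eq:cell}).
\end{proof}

\subsection{Eliminating the In-Loop Field}

The next lemma replaces $\beta$ by $R_\eps L_\ii\Psi$, at a cost measured by $\nu$.

\begin{lemma}
\label{lem:corr}
Let $Y(w)$ be a smooth row of operators on $\mathfrak h$ with $\|Y\|\le1$, $\|Y'\|\le\eps^{-1/6}$ and $\|Y''\|\le\eps^{-1/2}$. Then
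\[
(\Psi,Y\beta)\,dt=(\Psi,YR_\eps L_\ii\Psi)\,dt-dc_0+c_1\,dt+c_2\,dZ,
\]
where $c_0$ vanishes at time zero and
\[
|c_0|\le C\eps^{1/2}m\sqrt{zn},\quad
|c_1|\le Cm\Big(\sqrt{(z+\nu)\nu}+\eps^{1/3}z\Big),\quad
|c_2|^2\le Cmz\nu .
\]
\end{lemma}

\begin{proof}
Use (\ref{eq:E2}) with $A(x,w)=Y\,(R_\eps+\frac x2R_\eps'')$, and let $c_0=(\Psi,\mathbf b[A]\Psi)$. We have $\|A\|\le Cm$, which gives the required bounds on $c_0$ and $\varrho$. By (\ref{eq:F1}) and (\ref{eq:cell}),
\[
A^\out\gamma-A^\inn\beta=YR_\eps L_\ii\Psi-Y\beta+O(\eps m^3)\Psi+O(\eps m^2)\beta .
\]
The last two terms contribute at most $C\eps^{1/3}mz$ and $C\eps^{1/2}m^2\sqrt{z\nu}\le Cm\sqrt{z\nu}$.

In $(\mathscr G-\partial_x)A$ the terms $\frac12YR_\eps''$ cancel. What remains is bounded by
\[
C\big(\eps m^5+\eps^{-1/6}m^2+\eps^{-1/2}m\big)\le C\eps^{-1/2}m .
\]
By (\ref{eq:fock}) it also contributes at most $Cm\sqrt{z\nu}$.

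Lastly, $\|\mathscr JA\|\le C(m^2+\eps^{-1/6}m)$. Thus $|c_2|^2\le C(\eps m^4+\eps^{2/3}m^2)z\nu\le Cmz\nu$.
\end{proof}

\subsection{The Photon Number in the Lines}

Near $\Sigma_1$ the loops leak too slowly for a small-gain argument. Instead we use the fact that the signal soon diffuses to a region where they do leak. Put $\theta=\eps^{1/(q+6)}$, so that $\theta\ge\eps^{1/6}$.

\begin{proposition}
\label{prop:number}
We have $\displaystyle\E\int_0^Tm\,\nu\,dt\le C\theta\kappa^2$ and $\displaystyle\sup_{t\le T}\E\,n_t\le C\kappa$.
\end{proposition}

\begin{proof}
We construct a Lyapunov kernel. Near $w_*\in\Sigma_1$, let $g_{w_*}$ solve $g''=m$ with $g(w_*)=g'(w_*)=0$. Then $|g'|\le C\kappa$ and $0\le g\le C\kappa|w-w_*|$. Let $0\le\chi_1\le1$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. Put
\[
\eta=C_0\theta\kappa,\qquad
\varphi(w)=\eta-\sum_{w_*\in\Sigma_1}\chi_1\Big(\frac{w-w_*}\theta\Big)g_{w_*}(w),
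\]
with the constant $C_0$ so large that $\eta/2\le\varphi\le\eta$. On the support of the sum we have $\theta^{-1}\le Cm$. Hence
\begin{equation}
\varphi''=-m\ \text{ on }\{d\le\theta\},\quad
|\varphi'|\le C\eta m,\quad
|\varphi^{(l)}|\le C\kappa m^{l-1}\quad(1\le l\le4).
\label{eq:phi}
\end{equation}
Take
\[
F(x,w)=\Big(\varphi+x\big(\tfrac12\varphi''+\tfrac18m\big)\Big)Q .
\]
This kernel is admissible in (\ref{eq:E3}) because $Q$ commutes with $\tau$. As $\eps\kappa m=o(\eta)$, we have $c\eta\le F\le C\eta$. By (\ref{eq:phi}),
\begin{equation}
(\mathscr G-\partial_x)F=-\tfrac18mQ+O\big(\eps\kappa m^3+\eta m\big)\le-c\,m .
\label{eq:bulk}
\end{equation}

At the ports we claim that
\begin{equation}
D^*F^\out D-F^\inn=-\varphi E+\eps\big(\tfrac12\varphi''+\tfrac18m\big)D^*\tau QD\le-c\,\eps m .
\label{eq:port}
\end{equation}
On $\{d\le\theta\}$ the bracket equals $-\frac38m$. Also $D^*\tau QD\ge\tau_{\min}(Q-E)$ and $\varphi\ge\frac38\tau_{\min}\eps m$. The expression is therefore at most $-\frac38\tau_{\min}\eps mQ$. On $\{d>\theta\}$ the second term is $O(\eps\kappa m)$. There $m\le C/\theta$, so (\ref{eq:leak}) gives
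\[
\varphi E\ge c\kappa\theta^{q+1}=c\kappa\eps\theta^{-5}\ge c\,\theta^{-4}\eps\kappa m ,
\]
which dominates. This proves (\ref{eq:port}).

Write $I_t=\E\int_0^tm\nu\,dr$, which is finite by Lemma \ref{lem:flux}. Insert $\gamma=L_\ii\Psi+D\beta$ in (\ref{eq:E3}), and use (\ref{eq:bulk}) and (\ref{eq:port}):
\[
c\eta\,\E n_t+cI_t\le C\eta+2\,\Big|\E\int_0^t(\Psi,L_\ii^*F^\out D\beta)\,dr\Big| .
\]
By (\ref{eq:phi}), the first two derivatives of $F^\out$ are $O(\kappa)$ and $O(\kappa m)$. Since $\kappa/\eta\le C\eps^{-1/6}$, Lemma \ref{lem:corr} applies to $Y=L_\ii^*F^\out D/(C\eta)$. Its stochastic integral has mean zero, because
\[
\E\Big(\int_0^t|c_2|^2dr\Big)^{1/2}\le C\big(\E\sup_{r\le T}z_r\big)^{1/2}I_t^{1/2}<\infty .
\]
Using $\|R_\eps\|\le Cm$ and (\ref{eq:occ}), we arrive at
\[
\eta\,\E n_t+I_t\le C\eta\Big(\kappa+I_t+\eps^{1/6}(\E n_t)^{1/2}\Big).
\]
As $\eta\to0$, the terms in $I_t$ and $\E n_t$ on the right can be absorbed. This leaves $\eta\,\E n_t+I_t\le C\eta\kappa$.
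\end{proof}

\subsection{Passage to the Limit}

We abbreviate ``uniformly on $[0,T]$ in probability'' to u.p. We need the following case of the stability theorem of Kurtz and Protter \cite[Section 5]{KP}. Let $\mathbf Y^\eps$ be continuous matrix semimartingales. Suppose that the total variations of their finite variation parts, and the quadratic variations of their local martingale parts, are bounded in probability. If $\mathbf Y^\eps\to\mathbf Y$ u.p., and continuous adapted processes $x^\eps$ tend to $x$ u.p., then the solutions of $X=x^\eps+\int d\mathbf Y^\eps X$ tend u.p. to the solution of $X=x+\int d\mathbf Y\,X$.

\medskip
\begin{proof}[Proof of Theorem \ref{thm:main}]
We first close the equation for $\rho^\eps$. Let $\mathscr K^\eps_t(w)$ be the predual of
\begin{equation}
X\mapsto\mathscr L_tX+[L^*,X]S_{\bullet\ii}R_\eps L_\ii+L_\ii^*R_\eps^*S_{\bullet\ii}^*[X,L].
\label{eq:gen}
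\end{equation}
It has norm at most $Cm$. With $R$ in place of $R_\eps$ it equals $\mathscr K_t(w)$. Indeed, put $\xi=S_{\bullet\ii}RL_\ii$. Since $S$ is scalar, (\ref{eq:alg}) gives
\[
K^\fb=K-L^*\xi,\qquad L^{\fb*}XL^\fb=L^*XL+L^*X\xi+\xi^*XL .
\]

Let $X$ run over a basis of constant Hermitian matrices. The two $\beta$-terms of (\ref{eq:E1}) add up to $2\re(\Psi,\mathscr NX\,\beta)$. Apply Lemma \ref{lem:corr} to $Y=\mathscr NX$, which meets its hypotheses up to a constant factor. Define $\tilde\rho^\eps$ by $\tr(\tilde\rho^\eps X)=\tr(\rho^\eps X)+2\re c_0$. Proposition \ref{prop:number} gives
\begin{equation}
\sup_{t\le T}\E\|\tilde\rho^\eps_t-\rho^\eps_t\|_1\le C\eps^{1/6}\kappa^{1/2}.
\label{eq:close}
\end{equation}
Moreover
\[
d\tilde\rho^\eps=\mathscr K^\eps_t(W_t)\tilde\rho^\eps\,dt+(M\tilde\rho^\eps+\tilde\rho^\eps M^*)\,dZ+\tilde c_1\,dt+\tilde c_2\,dZ .
\]
Here $\tilde c_1,\tilde c_2$ obey the same bounds as $c_1,c_2$. To see this, note that replacing $\rho^\eps$ by $\tilde\rho^\eps$ on the right costs $O(\eps^{1/2}m^2\sqrt{z\nu})$ in the drift and $O(\eps^{1/2}m\sqrt{z\nu})$ in the noise. By (\ref{eq:z}), (\ref{eq:occ}) and Proposition \ref{prop:number},
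\begin{equation}
\E\int_0^T\|\tilde c_1\|\,dt+\E\Big(\int_0^T\|\tilde c_2\|^2dt\Big)^{1/2}\le C\theta^{1/2}\kappa^{3/2}\longrightarrow0 .
\label{eq:err}
\end{equation}

Next we separate the singular terms. A summand $k\binom0{v_\alpha v_\alpha^*}$ of $S_{\bullet\ii}R_\eps$ in (\ref{eq:gen}) contributes to the predual the map
\[
\mathscr C_\alpha(k)\rho=2\re k\ \mathscr D[J_\alpha]\rho-i\im k\ [J_\alpha^*J_\alpha,\rho].
\]
Put $h_{w_*}=\sum_{\alpha:\,w_\alpha=w_*}\lambda_\alpha^{-1}J_\alpha^*J_\alpha$. By Lemma \ref{lem:R} and (\ref{eq:split}),
\[
\mathscr K^\eps_t(w)=\mathscr R_t^\eps(w)-i\sum_{w_*\in\Sigma}(\chi p_\eps)(w-w_*)\,[h_{w_*},\cdot\,]+\sum_\alpha\mathscr C_\alpha\big((\chi\mu_\alpha^\eps)(y_\alpha)\big).
\]
The remainder $\mathscr R^\eps$ is uniformly bounded, and it converges off $\Sigma$ to some $\mathscr R^0$. Letting $\eps\to0$ at fixed $w\notin\Sigma$ shows that
\begin{equation}
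\mathscr K_t(w)=\mathscr R_t^0(w)-i\sum_{w_*\in\Sigma}\frac{\chi(w-w_*)}{w-w_*}\,[h_{w_*},\cdot\,].
\label{eq:K}
\end{equation}

We remove the Hamiltonian poles by a rotation. As $\chi p_\eps$ is odd,
\[
a_t^{\eps,w_*}:=\int_0^t(\chi p_\eps)(W_r-w_*)\,dr=\int(\chi p_\eps)(y)\big(\ell_t^{w_*+y}-\ell_t^{w_*}\big)\,dy .
\]
We have $|p_\eps(y)|\le1/|y|$, and $\ell$ is H\"older continuous. So, almost surely, $a^{\eps,w_*}$ converges uniformly on $[0,T]$ to the same integral with $1/y$ in place of $p_\eps$. Define adapted unitaries by
\[
dV^\eps=-i\sum_{w_*}h_{w_*}V^\eps\,da^{\eps,w_*},\qquad V_0^\eps=1 .
\]
A given path of $W$ admits a finite partition of $[0,T]$ such that, on each interval, it meets at most one of the cut-off supports. On such an interval, starting at $s$, the unitary is either constant or given by
\[
V^\eps_t=\exp\big(-i(a_t^{\eps,w_*}-a_s^{\eps,w_*})h_{w_*}\big)V_s^\eps .
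\]
Hence $V^\eps$ converges uniformly, almost surely, to a continuous adapted unitary $V$.

The process $\hat\rho^\eps=V^{\eps*}\tilde\rho^\eps V^\eps$ solves $\hat\rho^\eps=x^\eps+\int d\mathbf Y^\eps\hat\rho^\eps$, where $x^\eps\to\rho_0$ u.p. by (\ref{eq:err}). With $\mathscr V^\eps\rho=V^\eps\rho V^{\eps*}$, the driver is
\[
d\mathbf Y^\eps=(\mathscr V^\eps)^{-1}\Big\{\mathscr R^\eps dt+(M\,\cdot+\cdot\,M^*)\,dZ+\sum_\alpha\mathscr C_\alpha\big((\chi\mu_\alpha^\eps)(W_t-w_\alpha)\big)dt\Big\}\mathscr V^\eps .
\]
The first two terms have bounded integrands. They converge u.p. by dominated convergence, since $W$ spends zero time in $\Sigma$.

For the third term, consider the measures $(\chi\mu_\alpha^\eps)(W_t-w_\alpha)\,dt$ on $[0,T]$. Their total variations are at most $C\sup_w\ell_T^w$. By (\ref{eq:mass}) and the continuity of $\ell$, their distribution functions converge uniformly to $\pi|\lambda_\alpha|^{-1}\ell_t^{w_\alpha}$. Since $\mathscr V^\eps$ converges uniformly to a continuous limit $\mathscr V$, the third term converges uniformly to
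\[
\sum_\alpha\frac{2\pi}{|\lambda_\alpha|}\int\mathscr V^{-1}\mathscr D[J_\alpha]\,\mathscr V\,d\ell^{w_\alpha}.
\]
The stability theorem now gives $\hat\rho^\eps\to\hat\rho$ u.p., where $\hat\rho$ solves the limiting linear equation. Thus $\tilde\rho^\eps\to V\hat\rho V^*$ u.p.

The same argument applies to the truncated equations that define (\ref{eq:main}). By (\ref{eq:K}), we need only replace $p_\eps$ by $1_{\{|y|>\delta\}}/y$, replace $\mathscr R^\eps$ by the truncation of $\mathscr R^0$, and keep the local time term fixed. The limits $V$ and $\hat\rho$ are unchanged. So $\rho$ exists and equals $V\hat\rho V^*$.

Finally, by (\ref{eq:close}), $\rho_t^\eps\to\rho_t$ in probability, uniformly in $t\le T$. Since $\|\rho^\eps_t\|_1=z_t$ is bounded in $L^2$ by (\ref{eq:z}), the convergence holds in mean, uniformly in $t\le T$.
\end{proof}

\section{A Two-Loop Interferometer}
\label{sec:ex}

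Take two internal lines, two unobserved external channels, and the probe. Let $\sigma=\big(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\big)$ act on the line index. Couple the lines to the outside by the Mach--Zehnder matrix
\[
S(w)=\frac12\begin{pmatrix}1+e^{iw\sigma}&1-e^{iw\sigma}\\1-e^{iw\sigma}&1+e^{iw\sigma}\end{pmatrix}.
\]
The system emits into the first line only: $L_\ee=0$ and $L_\ii=\binom J0$.

\begin{proposition}
For this network the rule (\ref{eq:rule}) gives the same triple $\big(1,\binom J0,H_t\big)$ for every $w\ne0$. The zero-delay limit is nevertheless
\begin{equation}
\begin{split}
d\rho={}&\big(-i[H_t,\rho]+\mathscr D[M_t]\rho\big)dt+(M_t\rho+\rho M_t^*)\,dZ\\
&+\mathscr D[J]\rho\,\Big(dt+4\pi\sqrt{\tau_2/\tau_1}\ d\ell_t^0\Big).
\end{split}
\label{eq:ex}
\end{equation}
\end{proposition}

\begin{proof}
We have $R=1+i\cot(w/2)\,\sigma$, $S_{\ee\ii}R=1$ and $L_\ii^*\sigma L_\ii=0$. This gives the reduced triple. Since $D(\pi)=0$, condition (a) holds with $Q=1$. The only pole is the simple one at $w=0$, where $D=1$ and $D'=i\sigma/2$. The solutions of (\ref{eq:modes}) are
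\[
v_\pm=\frac1{\sqrt2}\binom{\tau_1^{-1/2}}{\pm\tau_2^{-1/2}},\qquad
\lambda_\pm=\pm\frac1{2\sqrt{\tau_1\tau_2}},\qquad
J_\pm=\frac J{\sqrt{2\tau_1}} .
\]
Substitution in (\ref{eq:main}) gives (\ref{eq:ex}).
\end{proof}

For instance, take an excited two-level atom with $J=\sqrt{\gamma_0}\,\sigma_-$, where $\gamma_0>0$. Let $H=0$, $u=0$ and $w_0=0$, and use the non-demolition probe $M=g\sigma_z$ with $g$ real. The rule predicts that the feedback has no effect, so that the atom is still excited at time $t>0$ with probability $e^{-\gamma_0t}$. By (\ref{eq:ex}), the true limit of this probability is
\[
e^{-\gamma_0t}\ \E\Big[e^{2gZ_t-2g^2t}\exp\big(-4\pi\gamma_0\sqrt{\tau_2/\tau_1}\,\ell_t^0\big)\Big].
\]
Since $\ell_t^0>0$ almost surely, this takes every value in $(0,e^{-\gamma_0t})$ as $\tau_2/\tau_1$ ranges over $(0,\infty)$. All of these networks have the same coefficients and the same connections, and each is well posed at almost every time.

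\section{Conclusion}

The network rules hold for bounded controlled flows when the controller respects a uniform small-gain bound. Well-posedness at almost every time is not enough. For swept networks, each pole $i/(\lambda_\alpha y)$ of the reduction formula has to be read as the distribution
\[
\mathrm{p.v.}\,\frac i{\lambda_\alpha y}+\frac\pi{|\lambda_\alpha|}\,\delta(y),
\]
and integrated against the occupation density of the control signal. The modes are orthogonalized using the line lengths, and this is how the geometry can survive the limit.

Theorem \ref{thm:main} does not cover loops that are lossless for every value of the signal, poles of higher order, operator-valued scattering, or a detector that receives the light leaking from the loops. In the last case the equation for the photon number contains a cubic term, which the proof of Proposition \ref{prop:number} does not control.

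\end{document}
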